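# Tight Bias–Noise Tradeoff for Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *over-the-air federated edge learning* (Air-FEEL), the aggregated gradient is corrupted by receiver noise and by a residual error due to fading and mini-batch sampling. For smooth losses satisfying the *Polyak–Łojasiewicz* (PL) inequality, existing fixed-learning-rate bounds add a bias floor to a noise floor proportional to the condition number $\kappa$. This paper shows that the worst case follows a different law. We first prove a last-iterate bound that allows arbitrarily dependent residual errors and non-unique minimizers. In dimension $q$, it shows that the factor $\kappa$ in the noise floor decays with exponent $2/(q-1)$ in the training time, and is restored with exponent $2/(q+1)$ in the ratio of residual power to noise power, on top of a logarithmic remainder. We then construct losses that attain every term. For $N$ rounds, smoothness $L$, PL constant $\delta$, and any learning rate between $1/(\delta N)$ and $1/(L\sqrt N)$, this determines the worst-case gap up to universal constants. The match holds for the tail-averaged gap over all losses, and for the last iterate over losses with a unique minimizer. Finally, we apply the bound to transmission power control.

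**Index Terms.** Federated learning, over-the-air computation, stochastic gradient descent, Polyak–Łojasiewicz inequality, error floor.

## I. Introduction

Federated edge learning trains a shared model on data that remain at wireless devices, and its main cost is the repeated upload of gradients. Over-the-air computation [2] reduces this cost by letting the channel add the transmitted signals, which leads to Air-FEEL [3], [4]. The server then receives a perturbed average, so the design of the system rests on knowing how such perturbations affect training.

For an $L$-smooth loss with PL constant $\delta$ and a fixed learning rate $\eta$, Cao *et al.* [1, Theorem 1] bounded the optimality gap through the bias and the *mean squared error* (MSE) of each round. A bias of size $b$ gives a floor of order $b^2/(\delta\eta)$, and noise of power $\sigma^2$ gives one of order $\kappa\eta\sigma^2$, where $\kappa=L/\delta$. With an additional sampling variance $v^2$, Ajalloeian and Stich [6, Theorem 6] obtained the sharper bound
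$$
(1-\delta\eta)^N\Delta_1+\frac{b^2+\eta L(v^2+\sigma^2)}{2\delta},\tag{1}
$$
where $\Delta_1$ is the initial gap. More general bias models were treated in [7]. Recently, Masiha *et al.* [8] proved that the factor $\kappa$ is unavoidable when only the variance of the noise is constrained, while sharper local asymptotic rates for $C^2$ losses were derived in [9].

Receiver noise, however, is isotropic and Gaussian, so Air-FEEL is a perturbed Langevin algorithm. For dissipative losses, the equilibrium of the Langevin diffusion has an excess loss that is logarithmic in the curvature ratio [10]. Under the PL inequality, the large-time behavior of the diffusion was studied in [11], and its low-temperature log-Sobolev constant in [12]. These works do not determine the worst-case gap after $N$ discrete rounds, or how it changes under a bias. This paper answers both questions, with the following contributions.

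- **Convergence analysis:** We prove a family of last-iterate bounds. One member recovers (1) up to a universal constant, and the others reduce the factor $\kappa$ as far as a logarithm. The residual errors enter only through a moving average.
- **Tightness:** We construct matching instances. They identify the exponents $2/(q-1)$ and $2/(q+1)$, and show that bias and noise interact through a mixed term.
- **Power control optimization:** We show that the reduced floor does not require unbiased aggregation in each round, and we find the policy that minimizes its leading term.

Several tools are borrowed. Shifted iterates were used for correlated noise in [13], and entropy dissipation was used for non-convex Langevin algorithms in [14]. We also use canonical paths [15] and Davies' exponential weights [16]. The hard instances are based on entropic barriers, which are well known in physics [17].

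*Notations:* $\|\cdot\|$ is the Euclidean norm, $(x)^+=\max\{x,0\}$, and $\mathbb B(c,r)$ is a closed ball. The letters $C$ and $c$, when used as constants, are positive and universal, and may change between lines. In particular, they do not depend on $q$ or $\kappa$. Symbols introduced within a proof are local to it.

## II. System Model

### A. Learning Model

A server and $K$ devices minimize $F:\mathbb R^q\to\mathbb R$, where $q\ge2$. In round $n$, device $k$ computes a mini-batch gradient $g_{k,n}$ at the model $w_n$. The server forms an estimate $\hat g_n$ and sets $w_{n+1}=w_n-\eta\hat g_n$. The initial model may be random. With $F^\star=\min F$, the optimality gap and its tail average are
$$
\Delta_n=\mathbb E F(w_n)-F^\star,\qquad \bar\Delta_N=\frac1{\lceil N/2\rceil}\sum_{N/2<n\le N}\Delta_n .
$$

### B. Basic Assumptions on Learning Model

**Assumption 1** (Smoothness). The gradient $\nabla F$ is $L$-Lipschitz.

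**Assumption 2** (PL inequality). For some $0<\delta\le L$ and all $w$, we have $\|\nabla F(w)\|^2\ge2\delta(F(w)-F^\star)$.

The smoothness assumption in [1] displays a lower quadratic bound, and its proof uses the upper one. Together they imply Assumption 1, and we use both. We do not assume convexity or bounded gradients.

### C. Over-the-Air Aggregation for FEEL

Let $h_{k,n}$ be the phase-compensated channel gain and $p_{k,n}$ the power scaling factor. As in [1], the estimate is
$$
\hat g_n=\frac1K\sum_{k}h_{k,n}\sqrt{p_{k,n}}\,g_{k,n}+z_n=\nabla F(w_n)+e_n+z_n .\tag{2}
$$
Here $z_n$ is the scaled receiver noise, whose total power is $\sigma^2=q\sigma_z^2/K^2>0$ for a receiver noise variance $\sigma_z^2$. The second equality defines the *residual error* $e_n$.

**Assumption 3** (Receiver noise). Each $z_n\sim\mathcal N(0,\frac{\sigma^2}{q}I)$ is independent of $(w_1,(e_i,z_i)_{i<n})$. Each $e_n$ is square-integrable, and $\Delta_1<\infty$.

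For $0<\eta\le1/L$, define the *filtered residual* by
$$
\bar e_1=0,\qquad \bar e_{n+1}=(1-\eta L)\bar e_n+\eta L\,e_n .\tag{3}
$$
Suppose the conditional mean of $e_n$ given the past has mean square at most $b^2$, and the remaining part has mean square at most $v^2$. Convexity and orthogonality then give
$$
\mathbb E\|\bar e_n\|^2\le2b^2+2\eta Lv^2.\tag{4}
$$

## III. Convergence Analysis

### A. Optimality Gap versus Aggregation Errors

**Theorem 1** (Optimality gap with a fixed learning rate). *Let Assumptions 1–3 hold and $0<\eta\le1/L$. For every integer $0\le M\le N$, with $R=1+\delta\eta M$,*
$$
\begin{aligned}
\Delta_{N+1}\le C\Big[&(1-\delta\eta)^{N-M}\Delta_1+\eta\sum_{n=1}^N(1-\delta\eta)^{(N-M-n)^+}\mathbb E\|\bar e_n\|^2+\frac{\mathbb E\|\bar e_{N+1}\|^2}{L}\\
&+\eta\sigma^2\Big(\kappa R^{-\frac2{q-1}}+\ln(e\kappa R)+\eta^2L^2M\Big)\Big].
\end{aligned}\tag{5}
$$
*If $F$ has a unique minimizer, then $\ln(e\kappa R)$ can be replaced by $\ln(e\kappa)$.*

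*Proof:* See Appendices A–C. ∎

**Remark 1.** Three features of (5) are worth noting.

- **It contains the earlier bound.** Taking $M=0$ and using (4) gives (1) up to a constant.
- **Biases can cancel across rounds.** Only their average over about $1/(\eta L)$ rounds matters.
- **The parameter $M$ belongs to the analysis.** A larger $M$ reduces the coefficient of $\kappa$, but leaves the last $M$ residuals undiscounted. The same algorithm satisfies all these bounds at once.

To optimize over $M$, put $V=\eta L\sigma^2$, so that the floor in (1) has order $(B^2+V)/\delta$ with $B^2=b^2+\eta Lv^2$. Define
$$
\Gamma(B)=\underbrace{\frac{B^2}{\delta}}_{\text{Bias}}+\underbrace{\frac V\delta\Big(\frac{B^2}V\Big)^{\frac2{q+1}}}_{\text{Mixed term}}+\underbrace{\frac V\delta(\delta\eta N)^{-\frac2{q-1}}}_{\text{Slow transient}}+\underbrace{\eta\sigma^2\ln(e\kappa)}_{\text{Noise floor}} .\tag{6}
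$$

**Corollary 1** (Bounded residual power). *In the setting of Theorem 1, let $\mathbb E\|\bar e_n\|^2\le B^2$ for all $n$, and let $\delta\eta N\ge1$. With $\tilde B^2=B^2+\eta^2L^2\sigma^2$,*
$$
\bar\Delta_N\le C\big[e^{-\delta\eta N/6}\Delta_1+\Gamma(\tilde B)\big].\tag{7}
$$
*The same bound holds for $\Delta_{N+1}$ if the minimizer is unique. For arbitrary $F$, it holds for $\Delta_{N+1}$ with the last term of (6) multiplied by $q$.*

*Proof:* See Appendix C. ∎

### B. Tightness of the Optimality Gap

**Theorem 2** (Worst-case optimality gap). *There is a universal $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$, $q\ge2$, $B\ge0$, and $1/(\delta N)\le\eta\le1/(L\sqrt N)$. Let $\mathcal I$ be the set of instances satisfying Assumptions 1–3,*
$$
\sup_n\mathbb E\|\bar e_n\|^2\le B^2,\qquad\text{and}\qquad\Delta_1\le e^{\delta\eta N/12}(B^2+V)/\delta .
$$
*Let $\mathcal I_1\subset\mathcal I$ consist of those with a unique minimizer. Then*
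$$
c\,\Gamma(B)\le\sup_{\mathcal I}\bar\Delta_N\le C\,\Gamma(B),\qquad c\,\Gamma(B)\le\sup_{\mathcal I_1}\Delta_{N+1}\le C\,\Gamma(B).\tag{8}
$$

*Proof:* See Appendix D. ∎

**Remark 2.** Theorem 2 has the following consequences and limits.

- **The classical noise floor is a plateau.** With $B=0$, the worst-case gap falls geometrically to order $\kappa\eta\sigma^2$. It then falls polynomially to order $\eta\sigma^2\ln\kappa$.
- **A small bias can cost much more than $B^2/\delta$.** When $B^2\ll V$, the mixed term dominates the bias term. Noise makes a narrow exit hard to find, so a bias that acts only near the exit can block it.
- **The gain depends on the dimension.** A large improvement over (1) requires $\delta\eta N$ and $V/B^2$ to be exponentially large in $q$, and (8) shows that this is necessary. For $q\ge3$, the slow transient is at least $\kappa\sigma^2/(\delta N)$. Thus the improvement concerns a given learning rate, rather than the optimally tuned rate.

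### C. Optimality Gap versus Transmission Power Control

Let the channels be independent and identically distributed over rounds, and independent of the initial model, the mini-batches, and the noise. Let $p_k$ be a fixed function of the current channels, with $\mathbb E[h_k^2p_k]<\infty$ and *mean gain*
$$
\bar a=\frac1K\sum_k\mathbb E[h_k\sqrt{p_k}]>0 .
$$
As in [1], the local gradients are conditionally unbiased for $\nabla F$ and the mini-batch size is $N$, so their variances are $O(1/N)$.

**Proposition 1** (Optimality gap without unbiased aggregation constraints). *With $\eta=1/(L\sqrt N)$ and all other parameters fixed,*
$$
\Delta_{N+1}\le\frac{C\chi\,\sigma^2\ln(e\kappa)}{\bar aL\sqrt N}+O(1/N),
$$
*where $\chi=1$ if the minimizer is unique and $\chi=q$ otherwise.*

*Proof:* See Appendix E. ∎

At $\bar a=1$, the noise term of (1) has $\kappa$ in place of $\chi\ln(e\kappa)$. The constant in $O(1/N)$ depends on the fixed parameters, and is exponential in $q$.

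## IV. Power Control Optimization

By Proposition 1, minimizing the leading term amounts to solving
$$
\mathbf{P1}:\quad\max_{\{p_k\ge0\}}\ \bar a\qquad\text{s.t.}\quad p_k\le P_k^{\max},\quad\mathbb E[p_k]\le P_k^{\rm ave},\quad\forall k,
$$
where the budgets are placed on the scaling factors, as in the reformulated constraints of [1].

**Proposition 2.** *If $h_k>0$ almost surely and $0<P_k^{\rm ave}<P_k^{\max}$, then (P1) is solved by $p_k=\min\{h_k^2/\lambda_k^2,P_k^{\max}\}$, where $\lambda_k>0$ makes the average constraint tight.*

*Proof:* Such a $\lambda_k$ exists by continuity. The stated policy maximizes $h_k\sqrt p-\lambda_kp/2$ pointwise on $[0,P_k^{\max}]$. Taking expectations proves optimality. ∎

This is the familiar maximum-ratio rule with a peak limit. In this regime, fluctuations of the gain affect only the lower-order term, so channel inversion is unnecessary.

## V. Conclusion

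We sharpened the fixed-learning-rate analysis of Air-FEEL by using the distribution of the receiver noise. Under the conditions of Theorem 2, the worst-case gap is (6) up to universal constants. Three questions remain open.

- For $\eta>1/(L\sqrt N)$, the upper bounds hold, but we have not shown that the term $\eta^2L^2\sigma^2$ in $\tilde B^2$ is sharp.
- For the last iterate with non-unique minimizers, the logarithmic terms of the upper and lower bounds differ by a factor $q$.
- The instance attaining the mixed term uses a model-dependent bias bounded in mean square. More structured residuals may allow a smaller term.

## Appendix

### A. Reduction to a Perturbed Diffusion

Put $T=\eta\sigma^2/(2q)$, $\gamma=\eta L$, and $U(x)=(F(\sqrt{T/L}\,x)-F^\star)/T$. Note that $T\kappa q=V/(2\delta)$. The function $U\ge0$ is $1$-smooth, and
$$
2U/\kappa\le\|\nabla U\|^2\le2U,\qquad U(x)\le2U(x')+\|x-x'\|^2.\tag{9}
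$$
By (2) and (3), the shifted model $\tilde w_n=w_n+\bar e_n/L$ satisfies $\tilde w_{n+1}=\tilde w_n-\eta(\nabla F(w_n)+\bar e_n+z_n)$. Hence $x_n=\sqrt{L/T}\,\tilde w_n$ obeys
$$
x_{n+1}=x_n-\gamma(\nabla U(x_n)+\beta_n)+\sqrt{2\gamma}Z_n,\qquad\|\beta_n\|^2\le\frac{4\|\bar e_n\|^2}{LT},\tag{10}
$$
where $Z_n$ is standard Gaussian and independent of the past, including $x_n$ and $\beta_n$. With $u_n=\mathbb EU(x_n)$, we have
$$
Tu_1=\Delta_1,\qquad\Delta_n\le2Tu_n+\mathbb E\|\bar e_n\|^2/L.\tag{11}
$$
Smoothness and $\gamma\le1$ give
$$
u_{n+1}\le u_n-\tfrac\gamma2\mathbb E\|\nabla U(x_n)\|^2+\tfrac\gamma2\mathbb E\|\beta_n\|^2+\gamma q.\tag{12}
$$
Combining this with (9) yields the classical estimate
$$
u_n\le(1-\delta\eta)^{n-1}u_1+\frac\gamma2\sum_{i<n}(1-\delta\eta)^{n-1-i}\mathbb E\|\beta_i\|^2+\kappa q.\tag{13}
$$

For a window of rounds $n\le i<n'$, set $t=\gamma(n'-n)$ and $A=\gamma\sum_i\mathbb E\|\beta_i\|^2$. Fill in the Gaussian increments by independent Brownian bridges. This gives a process with $X_{\gamma(i-n)}=x_i$ and
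$$
dX_\tau=(-\nabla U(X_\tau)+d_\tau)\,d\tau+\sqrt2\,dW_\tau.\tag{14}
$$
Here $d_\tau=\nabla U(X_\tau)-\nabla U(x_{i(\tau)})-\beta_{i(\tau)}$ is adapted, and $i(\tau)=n+\lfloor\tau/\gamma\rfloor$. Summing (12) gives $\gamma\sum_i\mathbb E\|\nabla U(x_i)+\beta_i\|^2\le4(u_n+A+qt)$. Therefore
$$
\begin{aligned}
\int_0^t\mathbb E\big[\|X_\tau-x_{i(\tau)}\|^2+\|d_\tau\|^2\big]d\tau&\le C(\gamma^2u_n+A+q\gamma t),\\
\mathbb E\|X_t-X_0\|^2&\le C(1+t)^2(u_n+A+q).
\end{aligned}\tag{15}
$$
These two estimates use only that $U$ is nonnegative and $1$-smooth.

Let $d\pi=e^{-U}dx$, which may have infinite mass, and let $\mathcal E(f)=\int\|\nabla f\|^2d\pi$. We use three standard facts.

- **(F1)** For a process of the form (14), the relative entropy of its path law with respect to the unperturbed diffusion ($d=0$) with the same initial law is at most $\frac14\int_0^t\mathbb E\|d_\tau\|^2d\tau$. This is [18, Proposition 1] followed by data processing.
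- **(F2)** For probability laws $P,P'$, we have $\mathbb E_P\Psi\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^\Psi$.
- **(F3)** The unperturbed diffusion is symmetric on $L^2(\pi)$, and its Dirichlet form is the closure of $\mathcal E$ on $C_c^\infty$.

**Lemma 1.** *Let $X$ satisfy (14), with initial density $\nu_0$. Let $\omega$ be bounded and measurable, and $\varphi$ bounded and Lipschitz. Suppose $\int(\omega+\|\nabla\varphi\|^2)f^2d\pi\le\mathcal E(f)$ for all $f\in C_c^\infty$. For a probability density $\nu_1$, set*
$$
\Psi=\int_0^t\omega(X_\tau)d\tau+\varphi(X_0)-\varphi(X_t)+\tfrac12(U+\ln\nu_1)(X_t)-\tfrac12(U+\ln\nu_0)(X_0).
$$
*If $\Psi$ is integrable, then $\mathbb E\Psi\le\frac14\int_0^t\mathbb E\|d_\tau\|^2d\tau$.*

*Proof:* Let $P_\tau^\omega$ be the Feynman–Kac semigroup of the unperturbed diffusion with potential $\omega$. For $f_\tau=e^\varphi P_\tau^\omega(e^{-\varphi}f)$, (F3) gives
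$$
\frac{d}{d\tau}\int f_\tau^2d\pi=-2\mathcal E(f_\tau)+2\int(\omega+\|\nabla\varphi\|^2)f_\tau^2d\pi\le0 .
$$
Thus $e^\varphi P_t^\omega e^{-\varphi}$ is a contraction on $L^2(\pi)$. Under the unperturbed law, the mean of $e^\Psi$ equals
$$
\big\langle\sqrt{\nu_0e^U},\,e^\varphi P_t^\omega e^{-\varphi}\sqrt{\nu_1e^U}\big\rangle_\pi\le1 .
$$
Now apply (F2) and (F1). ∎

Finally, let $\mathbf v$ be a locally Lipschitz vector field and $f$ a compactly supported Lipschitz function. Expanding $\int\|\nabla f+f\mathbf v\|^2d\pi\ge0$ and integrating by parts gives
$$
\int\big(\operatorname{div}\mathbf v-\mathbf v\cdot\nabla U-\|\mathbf v\|^2\big)f^2d\pi\le\mathcal E(f).\tag{16}
$$

### B. A Functional Inequality for PL Losses

**Lemma 2.** *For every $R\ge1$ and $f\in C_c^\infty$,*
$$
\int Uf^2d\pi\le C\kappa R\,\mathcal E(f)+H_R\int f^2d\pi,\qquad H_R=Cq\big(\kappa R^{-\frac2{q-1}}+\ln(e\kappa)\big).
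$$

*Proof:* The main task is to show that, for $0<s\le4\kappa q$,
$$
\int_{U\ge s}f^2d\pi\le\Big(\frac{C\kappa q}s\Big)^{\frac{q+1}2}\mathcal E(f)+e^{-s/4}\Big(\frac{C\kappa q}s\Big)^{\frac q2}\int f^2d\pi.\tag{17}
$$
Put $r=\sqrt q$ and $g=\sqrt{s/\kappa}\le2r$.

*Step 1: Descending paths.* Define $G(c)=\max_y\{U(y)-\|y-c\|^2\}\ge0$. The maximand is strongly concave, and its maximizer solves $c=y-\nabla U(y)/2$. Hence $G$ is $C^1$, with $\nabla G(c)=\nabla U(y)$ and $G(c)\le U(y)$ at that maximizer. It follows that
$$
\|\nabla G\|^2\ge2G/\kappa,\qquad U(y)\le G(c)+\|y-c\|^2\quad\text{for all }y,c.\tag{18}
$$

Fix $x$ with $U(x)\ge s$. Let $c_0=x-\nabla U(x)/2$ and $a=\|x-c_0\|$, so that $G(c_0)=U(x)-a^2$. Let $c_{j+1}$ minimize $G$ on $\mathbb B(c_j,r)$, with ties broken lexicographically. Stop at the first $J$ with $G(c_J)\le s/2$.

If $G(c_{j+1})>s/2$, then $\|\nabla G\|>g$ throughout $\mathbb B(c_j,r)$. Neither $G$ nor $G+g\|\cdot-c_j\|$ can then have an interior minimizer, so $G(c_{j+1})\le G(c_j)-gr$. Consequently $J$ is finite, and
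$$
U(x)-G(c_j)\ge a^2+jgr\quad(j<J),\qquad U(x)-G(c_J)\ge\max\{s/2,\ a^2+(J-1)^+gr\}.\tag{19}
$$
The points $c_0,\dots,c_{J-1}$ are at mutual distances at least $r$. Otherwise a later point would be an interior minimizer of $G$ on an earlier ball. By volume comparison, any $y$ lies in at most $5^q$ of the balls $\mathbb B(c_j,2r)$, $j<J$.

We also need two elementary estimates. If $\|x-y\|\le a+(j+2)r$, then $a^2-ga\ge-g^2/4$ and $g\le2r$ give
$$
\tfrac12(a^2+jgr)\ge\tfrac g2\|x-y\|-3q.\tag{20}
$$
Moreover,
$$
\int e^{-g\|x\|/2}dx=q!\,|\mathbb B(0,1)|\,(2/g)^q\le(Cr/g)^q.\tag{21}
$$

Let $m(c)$ be the Lebesgue average of $f$ on $\mathbb B(c,r)$, a ball of volume at least one. We have
$$
f(x)^2\le3|f(x)-m(c_0)|^2+3|m(c_0)-m(c_J)|^2+3m(c_J)^2,
$$
and we integrate the three terms against $\pi$ over $\{U\ge s\}$.

*Step 2: The first segment.* For $z\in\mathbb B(0,r)$ and $\tau\in[0,1]$, put $y_\tau=x+\tau(c_0+z-x)$. By (18) and convexity of the squared norm, $U(y_\tau)\le U(x)-\tau a^2+q$. Apply the Cauchy–Schwarz inequality with weight $\tau^{1/2}$, and use $(a^2+q)e^{-\tau a^2}\le(1+q)/\tau$. This gives
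$$
|f(x)-f(c_0+z)|^2e^{-U(x)}\le4(1+q)e^q\int_0^1\tau^{-1/2}\|\nabla f(y_\tau)\|^2e^{-U(y_\tau)}d\tau .
$$
The map $x\mapsto y_\tau=x-\tau\nabla U(x)/2+\tau z$ has a $2$-Lipschitz inverse. Integrating in $x$ and averaging in $z$ bounds the first term by $C^q\mathcal E(f)$.

*Step 3: The middle segments.* Differentiating $m$ along a segment and using (18) gives
$$
|m(c_{j+1})-m(c_j)|^2\le q\,e^{G(c_j)+4q}\int_{\mathbb B(c_j,2r)}\|\nabla f\|^2d\pi .
$$
Since $\sum_{j\ge0}e^{-jgr/2}\le Cr/g$, we also have
$$
|m(c_0)-m(c_J)|^2\le\frac{Cr}g\sum_{j<J}e^{jgr/2}|m(c_{j+1})-m(c_j)|^2.
$$
By (19), (20), and the bound on overlaps,
$$
|m(c_0)-m(c_J)|^2e^{-U(x)}\le C^q\frac rg\int e^{-g\|x-y\|/2}\|\nabla f(y)\|^2d\pi(y).
$$
By (21), the second term is at most $(Cr/g)^{q+1}\mathcal E(f)$.

*Step 4: The endpoint.* Jensen's inequality gives $m(c_J)^2\le e^{G(c_J)+q}\int_{\mathbb B(c_J,r)}f^2d\pi$. Average the two lower bounds on $U(x)-G(c_J)$ in (19), and use (20) with $j=(J-1)^+$. We obtain
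$$
m(c_J)^2e^{-U(x)}\le e^{4q-s/4}\int e^{-g\|x-y\|/2}f(y)^2d\pi(y).
$$
Integrating by (21), with $r/g=\sqrt{\kappa q/s}\ge1/2$, completes the proof of (17).

*Step 5: Summing over levels.* Taking $\mathbf v=-\nabla U/2$ in (16) gives $\int(U-\kappa q)f^2d\pi\le2\kappa\mathcal E(f)$. Apply this to $f$ times a cutoff in $U$ that rises linearly from $0$ at $2\kappa q$ to $1$ at $4\kappa q$. By (9), the squared gradient of the cutoff is at most $2/(\kappa q)$. Hence
$$
\int_{U\ge4\kappa q}Uf^2d\pi\le8\kappa\mathcal E(f)+\frac{16}q\int f^2d\pi .
$$
Let $s_0=C'q(\kappa R^{-2/(q-1)}+\ln(e\kappa))$ with $C'$ large. The remaining part of $\int Uf^2d\pi$ is at most $s_0\int f^2d\pi$ plus the integral of (17) over $s_0\le s\le4\kappa q$, which may be empty. Finally,
$$
\int_{s_0}^\infty\Big(\frac{C\kappa q}s\Big)^{\frac{q+1}2}ds=\frac{2C\kappa q}{q-1}\Big(\frac{C\kappa q}{s_0}\Big)^{\frac{q-1}2}\le4C\kappa R,
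$$
while the second coefficient in (17) integrates to at most $4e^{-s_0/4}\kappa^{q/2}\le4$. ∎

### C. Proofs of Theorem 1 and Corollary 1

*Step 1: One window.* Let $\lambda=1/(C\kappa R)\le1$, with $C$ from Lemma 2, or let $\lambda=0$. We claim that every window satisfies
$$
u_{n'}+\lambda\gamma\sum_{i=n}^{n'-1}u_i\le C(u_n+\lambda tH_R+\Xi),\qquad\Xi=A+q\gamma t+q\ln(e+t).\tag{22}
$$

Take an independent $Z\sim\mathcal N(0,I)$ and set $X'_\tau=X_\tau+e^{-\tau}Z$. This process has the form (14), with a perturbation $d'$ satisfying $\|d'_\tau-d_\tau\|\le2e^{-\tau}\|Z\|$. Conditionally on $x_n$, apply Lemma 1 to $X'$ with
$$
\varphi=0,\quad\omega=\lambda(\min\{U,m\}-H_R),\quad\nu_0=\mathcal N(x_n,I),\quad\nu_1=\mathcal N(x_n,(1+t)^2I).
$$
Its hypothesis holds by Lemma 2. Averaging over $x_n$ and letting $m\to\infty$ gives
$$
\begin{aligned}
\tfrac12\mathbb EU(X'_t)+\lambda\int_0^t\mathbb EU(X'_\tau)d\tau\le{}&\lambda tH_R+\tfrac12\mathbb EU(X'_0)+\tfrac14\int_0^t\mathbb E\|d'_\tau\|^2d\tau\\
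&+\tfrac12\mathbb E[\ln\nu_0(X'_0)-\ln\nu_1(X'_t)].
\end{aligned}
$$
By (15), the last expectation is at most $q\ln(1+t)+C(u_n+A+q)$. Using (9) and (15) to pass between $X'_\tau$ and $x_{i(\tau)}$ proves (22).

If the minimizer $x^\star$ is unique, the PL inequality implies $U(x)\ge\|x-x^\star\|^2/(2\kappa)$ [5]. Take instead $\nu_1=\mathcal N(x^\star,2\kappa I)$, for which $-\ln\nu_1\le\frac q2\ln(4\pi\kappa)+U/2$. The term $U/2$ is absorbed on the left. Thus (22) holds with $\ln(e\kappa)$ in place of $\ln(e+t)$.

*Step 2: Contraction.* By (22), some round $i$ of the window has $u_i\le C(H_R+(u_n+\Xi)/(\lambda t))$. Applying (22) with $\lambda=0$ from round $i$ gives $u_{n'}\le C(u_i+\Xi)$. Hence there is a universal $C_*\ge1$ such that
$$
t\ge C_*\kappa R\quad\Longrightarrow\quad u_{n'}\le u_n/8+C(H_R+\Xi).\tag{23}
$$

*Step 3: Proof of Theorem 1.* If $\delta\eta M<4C_*$, then (5) follows from (11) and (13). Otherwise, let $J$ be the largest integer with $4C_*2^J\le\delta\eta M$. Take consecutive windows of $\lceil C_*\kappa2^j/\gamma\rceil$ rounds for $j=0,\dots,J$, the last ending at $n'=N+1$. They contain at most $M$ rounds, so the first starts at some $n_0\ge N+1-M$.

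Let $\Xi_M$ be the value of $\Xi$ for the last $M$ rounds, which dominates its value on each window. Since $H_{2^{J-i}}\le4^iH_{2^J}$, iterating (23) gives
$$
u_{N+1}\le8^{-J-1}u_{n_0}+C(H_{2^J}+\Xi_M).
$$
Bound $u_{n_0}$ by (13), and note that $8^{-J}\kappa q\le CH_{2^J}$. With $R=1+\delta\eta M$, we have $2^J\ge cR$ and $e+\gamma M\le e\kappa R$. Multiplying by $T$ and using (10) and (11) proves Theorem 1. The same bound holds for $Tu_{N+1}$. ∎

*Step 4: Proof of Corollary 1.* Put $Q=\delta\eta N$ and
$$
R_*=\max\Big\{1,\ \min\big\{(V/\tilde B^2)^{\frac{q-1}{q+1}},\ \kappa^{\frac{q-1}2},\ Q\big\}\Big\}.
$$
Direct substitution gives
$$
\big(R_*\tilde B^2+VR_*^{-\frac2{q-1}}\big)/\delta\le C\Gamma(\tilde B),\qquad\ln(e\kappa R_*)\le q\ln(e\kappa).\tag{24}
$$
Choose $M=\lfloor(R_*-1)/(2\delta\eta)\rfloor\le N/2$, so that $R_*/3\le R\le R_*$. The residual terms and the last term of (5) sum to at most $CR\tilde B^2/\delta$. Hence (24) proves both last-iterate claims, even with $e^{-Q/2}$ in place of $e^{-Q/6}$.

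For the tail average, suppose first that $R_*<8q$. Then $R_*^{-2/(q-1)}\ge1/256$, so (7) follows from (11), (13), and (24).

Otherwise, apply (22) with $R=R_*/q$, $n=\lfloor N/2\rfloor+1$, and $n'=N+1$, and divide by $\lambda t$. Here $\kappa Q/2\le t\le\kappa Q$, so $1/(\lambda t)\le CR_*/(qQ)\le C/q$. The terms on the right are bounded as follows.

- We have $H_R\le4H_{R_*}$, since $q^{2/(q-1)}\le4$.
- The last-iterate bound after $\lfloor N/2\rfloor\ge N/3$ rounds gives $Tu_n\le C(e^{-Q/6}\Delta_1+q\Gamma(\tilde B))$.
- By (10), $T(A+q\gamma t)/(\lambda t)\le CR_*\tilde B^2/\delta$.
- Since $\ln(e+\kappa Q)/Q$ decreases in $Q$, we have $q\ln(e+t)/(\lambda t)\le C\ln(e+\kappa R_*)\le Cq\ln(e\kappa)$.

Together with (11) and (24), these prove (7). ∎

### D. Proof of Theorem 2

Put $Q=\delta\eta N\ge1$. The range of $\eta$ gives $\gamma^2N\le1$, and so $\gamma\le1/(\kappa Q)$. The weighted arithmetic–geometric mean inequality yields
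$$
\gamma^{\frac2{q+1}}\le\kappa^{-1}+Q^{-\frac2{q-1}}.\tag{25}
$$
Since $\tilde B^2=B^2+\gamma V$, it follows that $\Gamma(\tilde B)\le C\Gamma(B)$. Also, $e^{-Q/12}\le CQ^{-2/(q-1)}$. The upper bounds now follow from Corollary 1.

For the lower bounds, we treat the four terms of (6) separately. Each is either dominated by the others or attained, up to a constant and for all $n\le N+1$, by an instance in $\mathcal I_1$. The largest of these instances proves (8).

For the bias term, take $F(w)=\delta\|w\|^2/2$, a constant $e_n=e_1$ of norm $B$, and $w_1=-e_1/\delta$. Then $\mathbb Ew_n=w_1$, so $\Delta_n\ge B^2/(2\delta)$. The other instances are specified through $U$, in the units of Appendix A.

*1) The noise floor.* Let $e_n=0$, $a^2=\frac q2\ln\kappa$, and $U(x)=p(\|x\|)$, where $p(0)=0$ and
$$
p'(r)=\frac{2r}\kappa+\frac12\min\big\{r,\ \max\{2a-r,\ 2a/\sqrt\kappa\}\big\}.
$$
For $\kappa\ge4$, $p'$ is $1$-Lipschitz, so $U$ is $1$-smooth. We have $p(r)\le r^2/\kappa+a^2/2+ar/\sqrt\kappa$ for all $r$, and $p(r)\ge a^2/2$ for $r\ge2a$. On $[0,a]$, $p$ is a quadratic of curvature at least $1/2$. For $r\ge a$, we have $p'(r)\ge2r/\kappa+a/\sqrt\kappa$. In both ranges $p'^2\ge2p/\kappa$.

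Draw $x_1$ from the normalized measure $\bar\pi\propto\pi$. Integration by parts gives $\mathbb E\|\nabla U(x_1)\|^2\le q$, so $u_1\le\kappa q/2$ and $\Delta_1\le V/\delta$. On $\mathbb B(0,q\sqrt\kappa/a)$ we have $U\le a^2/2+2q$. Thus, for large $\kappa_0$,
$$
\bar\pi(\|x\|\le2a)\le\Big(\frac{2a^2}{q\sqrt\kappa}\Big)^qe^{a^2/2+2q}\le\kappa^{-q/8}.
$$
By (F1) and (15), the law of $x_n$ has relative entropy at most $Cq$ with respect to $\bar\pi$. Then (F2) gives
$$
\tfrac q8\ln\kappa\cdot\Pr(\|x_n\|\le2a)\le Cq+\ln2 .
$$
This probability is at most $1/2$ for large $\kappa_0$. Hence $\Delta_n\ge Ta^2/4=\eta\sigma^2\ln\kappa/16$.

*2) A funnel construction.* The two remaining instances share the following setup. Write $x=(s,y)\in\mathbb R\times\mathbb R^{q-1}$ and $r=\|y\|$. Let $b(s)$ be a $C^{1,1}$ profile with $0\le b\le C\ell$, $|b'|\le C$, and $|b''|\le C/\ell$. Define
$$
U(x)=\frac{C_0\|x\|^2}{2\kappa}+\theta\int_0^{(r-b(s))^+}\min\{\tau,\ell\}\,d\tau .
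$$
With $P=\theta\min\{(r-b)^+,\ell\}$, we have
$$
\partial_sU=C_0s/\kappa-b'P,\qquad\partial_rU=C_0r/\kappa+P .
$$
The second term of $U$ has a continuous gradient. Its Hessian has norm at most $C\theta$ almost everywhere, because $P\le\theta\min\{r,\ell\}$.

Both $P$ and $C_0r/\kappa$ are at most $\|\nabla U\|$, and hence $C_0|s|/\kappa\le C\|\nabla U\|$. The second term of $U$ is at most $Pr$. It follows that $U\le C\kappa\|\nabla U\|^2/C_0$. Fix $\theta\le1$ small, $C_0\ge1$ large, and $\kappa_0\ge4C_0$. Then $U$ is $\frac12$-smooth, has PL constant $1/\kappa$, and has the unique minimizer $0$.

For a target level $\Lambda$ with $q\ln\kappa\le\Lambda\le c_2\kappa q$, set
$$
S=\sqrt{\kappa\Lambda},\qquad\ell=\frac{c_0\kappa q}S,\qquad\rho=\sqrt{q/\theta},\qquad\mu=\frac q{10\ell}=\frac S{10c_0\kappa}.
$$
We will choose small universal constants in the order $c_1,c_0,c_2$. In particular, $\ell\le c_0S\le S/16$, and $\ell/\rho\ge c_0\sqrt{\theta/c_2}$ is as large as needed.

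Fix nondecreasing $C^{1,1}$ functions $b_1,b_2$ that vanish on $(-\infty,0]$ and are constant on $[4,\infty)$. Require $b_1(\xi)=\xi$ on $[1,3]$, and $b_2(\xi)=((\xi-2)^+)^2$ for $\xi\le3$. A *funnel at $s_0$* is the profile
$$
b(s)=\rho\,b_1(\xi)+\ell\,b_2(\xi),\qquad\xi=(s-s_0)/\ell .
$$
Put $\zeta=b'/(b+2\rho)\ge0$. For $\xi\in[1,3]$ we have $\zeta\ge1/(5\ell)$, so $(q-1)\zeta\ge\mu$.

We apply (16) to the field
$$
\mathbf v=\alpha(s)\big(1,\ \zeta\psi\,y/r\big),\qquad\psi=\min\{r,\ b+\rho,\ (D-r)^+\},\qquad D=2\sup(b+\rho).
$$
Here $\alpha$ is Lipschitz, $0\le\alpha\le c_1\mu$, and $\alpha$ is supported where $b'\ge0$ and $s\le2S$. Let $\Omega=\operatorname{div}\mathbf v-\mathbf v\cdot\nabla U-\|\mathbf v\|^2$. Almost everywhere,
$$
\Omega=\alpha'+\alpha\zeta\Big[\partial_r\psi+\frac{(q-2)\psi}r+P(b+2\rho-\psi)\Big]-\frac{C_0\alpha}\kappa(s+\zeta\psi r)-\|\mathbf v\|^2 .
$$
For $r<b+\rho$ we have $\psi=r$, so the bracket is at least $q-1$. For $r>b+\rho$ it is at least $-1+\theta\rho^2=q-1$. Moreover, $\zeta\psi\le C$, and $\psi$ vanishes for $r\ge D$, where $D\le CS$. The last two terms therefore total at least $-C\alpha(S/\kappa+\alpha)$. For small $c_1$ and $c_0$, we obtain
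$$
\Omega\ge\alpha'+\alpha\big[(q-1)\zeta-\mu/2\big].\tag{26}
$$

Set $\alpha=c_1\mu$ for $\xi\in[3/2,2]$, and
$$
\alpha=c_1\mu\,e^{q(\xi-2)/10}\Big(\frac{4\rho}{b+2\rho}\Big)^{q-1}\qquad\text{for }\xi\in[2,3].
$$
On the latter interval, $\alpha'=\alpha(\mu-(q-1)\zeta)\le0$. At $\xi=3$, we have $\alpha\le c_1\mu e^{q/10}(4\rho/\ell)^{q-1}$. Let $\alpha$ decrease linearly to zero on $[3,4]$. By (26),
$$
\Omega\ge c_1\mu^2/2\ \text{ for }\xi\in[3/2,2],\qquad\Omega\ge-\varepsilon\ \text{ for }\xi\in[2,4],\qquad\varepsilon=\mu^2\Big(\frac{C_1\Lambda}{\kappa q}\Big)^{\frac{q-1}2},\tag{27}
$$
where $C_1$ depends on $c_0$ but not on $c_2$.

*3) The slow transient.* Take $e_n=0$ and $\Lambda=c_2\kappa qQ^{-2/(q-1)}$. If $\Lambda<q\ln\kappa$, the noise floor dominates this term. Otherwise, place $\lfloor S/(8\ell)\rfloor$ consecutive blocks of length $8\ell$ in $[S,2S]$. Each block consists of a funnel on its first half and the mirror image on its second half. Set $b=0$ elsewhere.

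In each block, extend $\alpha$ linearly to zero at $\xi=1$, and set it to zero outside $\xi\in[1,4]$. By (26) and (27), $\Omega\ge-\varepsilon$ almost everywhere. Let $\varphi(s)$ vanish for $s\le S$, with slope $\mu\sqrt{c_1/2}$ on the intervals $\xi\in[3/2,2]$ and slope zero elsewhere. Its maximum $\Phi$ satisfies
$$
\Phi\ge\frac{S\mu}{32}\sqrt{c_1/2}=\frac{\sqrt{c_1/2}}{320c_0}\Lambda .
$$
By (16), Lemma 1 applies with this $\varphi$ and $\omega=-\varepsilon$.

Draw $x_1$ uniformly from $[2S,2S+1]\times[0,1]^{q-1}$. Then $\varphi(x_1)=\Phi$ and $u_1\le C\Lambda$, so $\Delta_1\le V/\delta$ for small $c_2$. Take $\nu_1\propto e^{-U}$, and note that $\ln\int e^{-U}dx\le\frac q2\ln(2\pi\kappa)\le C\Lambda$. For $n\le N+1$, Lemma 1 and (15) give
$$
\Phi-\mathbb E\varphi(x_n)\le\varepsilon\kappa Q+C\Lambda,
$$
with $C$ independent of $c_0$ and $c_2$. Fix $c_0$ so that $\Phi\ge2(C+1)\Lambda$. Then choose $c_2$ small enough that
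$$
\varepsilon\kappa Q=\frac{(C_1c_2)^{(q-1)/2}}{100c_0^2}\Lambda\le\Lambda .
$$
Thus $\mathbb E\varphi(x_n)\ge\Phi/2$, and the first coordinate of $x_n$ exceeds $S$ with probability at least $1/2$. Hence $\Delta_n\ge T\Lambda/4\ge c(V/\delta)Q^{-2/(q-1)}$.

*4) The mixed term.* Put $\vartheta=B^2/V$ and $\Lambda=c_2\kappa q\vartheta^{2/(q+1)}$. This term is dominated by the others if $\vartheta>1$ or $\Lambda<q\ln\kappa$. By (25), it is also dominated if $\vartheta<C_2\gamma$, where $C_2$ is a universal constant chosen below. Assume that none of these cases occurs.

Use a single funnel at $s_0=S$. Let $Y(s)\ge0$ vanish for $\xi\ge3/2$, with $Y'=-\mu$ for $\xi\le1$ and $Y'$ linear in between. Then $U+Y$ is nonnegative and $1$-smooth. In this part, $x_n=\sqrt{L/T}\,w_n$ denotes the unshifted iterate, and we choose $e_n=\sqrt{LT}\,\nabla Y(x_n)$. Thus $x_n$ follows the recursion in (10) for the potential $U+Y$ with $\beta_n=0$. Equivalently, it follows that recursion for $U$ with $\beta_n=\nabla Y(x_n)$.

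This chain is Feller, $U$ is coercive, and $u_n$ is bounded by (13). The Krylov–Bogoliubov theorem therefore provides a stationary law with finite second moment. Its density is bounded, since each step adds Gaussian noise. Draw $x_1$ from this law.

Set $\alpha=c_1\mu$ for all $\xi\le2$, and $\alpha=0$ for $\xi\ge4$. Replacing $U$ by $U+Y$ adds $-\alpha Y'\ge0$ to $\Omega$. By (16), (26), and (27), Lemma 1 applies to $U+Y$ with
$$
\varphi=0,\qquad\omega=\tfrac12c_1\mu^2\,\mathbf 1\{\xi\le2\}-\varepsilon,\qquad\nu_1\propto e^{-U-Y}.
$$
Dividing by $t$, letting $t\to\infty$, and using (15) and stationarity gives
$$
\frac{\mu^2}{\gamma}\int_0^\gamma\Pr(\xi(X_\tau)\le2)\,d\tau\le C(\varepsilon+q\gamma).
$$

When $\xi(x_1)\le3/2$, we have $b'P-Y'\le C\rho+\mu\le\ell/2$, and the drift $-C_0s/\kappa$ moves $s$ toward zero. So $\xi(X_\tau)\le2$ with conditional probability at least $1/2$ for each $\tau\le\gamma$. Consequently $p_*=\Pr(\xi(x_1)\le3/2)$ satisfies $\mu^2p_*\le C(\varepsilon+q\gamma)$. Here
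$$
\mu^2=\frac{c_2q\,\vartheta^{2/(q+1)}}{100c_0^2},\qquad\varepsilon=\mu^2(C_1c_2)^{\frac{q-1}2}\vartheta^{\frac{q-1}{q+1}}.
$$
Choosing $c_2$ small and then $C_2$ large gives $\mu^2p_*\le\min\{2q\vartheta,\ \mu^2/2\}$.

It follows that $\mathbb E\|e_n\|^2\le LT\mu^2p_*\le B^2$, and hence $\mathbb E\|\bar e_n\|^2\le B^2$ by convexity. Stationarity and (12) give $\Delta_1\le(B^2+V)/(2\delta)$, so the instance belongs to $\mathcal I_1$. Finally, $p_*\le1/2$ gives $\Delta_n\ge T\Lambda/4\ge c(V/\delta)\vartheta^{2/(q+1)}$. ∎

### E. Proof of Proposition 1

Regard (2) as an update for the loss $\bar aF$, whose constants are $\bar aL$ and $\bar a\delta$. The residual $e_n=\hat g_n-z_n-\bar a\nabla F(w_n)$ is a martingale difference, and
$$
\mathbb E\|e_n\|^2=O\big(\mathbb E\|\nabla F(w_n)\|^2+1/N\big).
$$
For large $N$, smoothness and the PL inequality give $\Delta_{n+1}\le(1-\bar a\delta\eta)\Delta_n+O(\eta^2)$. Since $\|\nabla F\|^2\le2L(F-F^\star)$, the quantity $\mathbb E\|e_n\|^2$ is $O(1)$ for all $n$, and $O(N^{-1/2})$ for $n\ge N/4$.

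With $\gamma=\eta\bar aL$, orthogonality gives
$$
\mathbb E\|\bar e_{n+1}\|^2=(1-\gamma)^2\mathbb E\|\bar e_n\|^2+\gamma^2\mathbb E\|e_n\|^2 .
$$
Hence $\mathbb E\|\bar e_n\|^2$ is $O(1)$ for all $n$, and $O(1/N)$ for $n\ge N/2$.

Apply Theorem 1 to $\bar aF$ with $M=\lceil\kappa^{(q-1)/2}/(\bar a\delta\eta)\rceil=O(\sqrt N)$. The initial term, the residual terms, and the last term of (5) are all $O(1/N)$. The remaining two terms are at most $C\chi\eta\sigma^2\ln(e\kappa)$. Dividing by $\bar a$ gives the claim. ∎
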